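# Loss of the echo state property of strongly driven time-delay reservoirs at near-resonant clock cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resonances between the delay $\tau$ and the clock cycle $\tau'$ reduce the memory of a time-delay reservoir. We ask whether they also decide if the reservoir forgets its initial state. We study the nonlinear delay equation with an odd sigmoidal activation function of gain $\alpha>1$, a uniformly distributed random mask, and sufficiently strong inputs that are bounded away from zero. The number $N$ of virtual nodes tends to infinity at fixed node length. Near a fixed resonance, write $a(\tau+\delta)=b\tau'$. We prove that the echo state property holds with probability tending to one if $\alpha\delta e^{1-\delta}\le1$. If $\alpha\delta e^{1-\delta}>1$, it fails with probability tending to one, except possibly at finitely many explicit values of $\delta$. There are no exceptional values when the nodes are short enough. Resonances with $a>\log N$ are harmless. For positive inputs and $a\le c\log N$, an interval of detunings destroys the property for every input sequence.

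## 1. Introduction

A reservoir computer drives a fixed dynamical system with an input and trains only a linear readout [1, 2]. This requires that the state be determined by the input history, a condition known as the *echo state property*. In the time-delay architecture of Appeltant et al. [3], the system is a single nonlinear element with a feedback loop. Each input value is held for one clock cycle and multiplied by a periodic mask.

Stelzer, Röhm, Lüdge and Yanchuk [4] found that the performance drops when the ratio of clock cycle and delay lies slightly above a simple fraction. They explained this by a loss of memory capacity in a linear network, and attributed the offset to the drift of signals in the loop. The effect was studied further in [5, 6] and reviewed in [7]. These analyses concern systems near a stable equilibrium, where consistency of the response is not at issue.

The usual guarantee for the echo state property is a loop gain below one. A treatment through incremental input-to-state stability is given in [8]. Such conditions involve neither the mask nor the clock cycle. For recurrent networks it is known that a strong input can enforce consistency at much larger gains [9, 10]. This leads to a question that does not seem to have been considered: *for which clock cycles can the input enforce the echo state property of a time-delay reservoir?*

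We answer it for the delay equation of [4], without linearization or a network approximation. The activation is an odd sigmoid, the inputs are strong and bounded away from zero, and the mask is long and random. The property then holds outside an explicit family of resonance tongues. It fails inside each fixed tongue, apart from finitely many detunings that we leave undecided. The tongues do not shrink as the input strength grows.

Several ingredients have precedents. The logarithm of $\alpha\delta e^{1-\delta}$ is the comoving Lyapunov exponent of a linear delay equation, due to Giacomelli and Politi [11]; see also [12]. Pinning of fronts by periodic forcing of a bistable delay system was observed by Marino, Giacomelli and Barland [13]. The competition between drift and quenched disorder is familiar from [14]. Our proofs use an elementary version of the Donsker–Varadhan range estimate [15] and comparison functions in the manner of Fife and McLeod [16].

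Section 2 introduces the model and section 3 states the results. Section 4 proves the echo state property outside the tongues, and section 5 shows how it is lost inside them. Section 6 discusses the scope of the results. Three technical lemmas are proved in the appendix.

## 2. The time-delay reservoir

### 2.1 Input and mask

The time per virtual node $\theta>0$ is fixed, and the clock cycle is $\tau'=N\theta$. The mask entries $w_1,\dots,w_N$ are independent and uniform on $[-1,1]$. Let $w(t)$ be the $\tau'$-periodic function equal to $w_n$ on the node $[(n-1)\theta,n\theta)$.

An input is a sequence $(u(k))_{k\in\mathbb Z}$ in a nonempty compact set $U\subset\mathbb R\setminus\{0\}$. We write $u_-$ and $u_+$ for the minimum and maximum of $|u|$ on $U$. The masked input is
$$J(t)=w(t)u(k),\qquad t\in[k\tau',(k+1)\tau').$$

### 2.2 Reservoir

As in [4], the reservoir is
$$\dot x(t)=-x(t)+f[x(t-\tau)+\gamma J(t)].\tag{1}$$
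Throughout, $f$ is bounded, odd, continuously differentiable and concave on $[0,\infty)$, with $f'>0$ and
$$\alpha:=f'(0)>1 .$$
Examples are $\alpha\tanh x$ and $\alpha x/(1+|x|)$. We put $F=\sup|f|$. The function $f$ has a unique positive fixed point $x^*$, and $f'(x^*)<1$.

### 2.3 Echo state property

A *response* to an input is a bounded solution of (1) on $\mathbb R$. The reservoir has the *echo state property* if every input has exactly one response.

In that case any two forward solutions with the same input approach each other. Otherwise, by the Arzelà–Ascoli theorem, their shifts by suitable multiples of $\tau'$ would converge to two different responses to one input. We exclude $0$ from $U$ because the zero input has the responses $\pm x^*$ for every clock cycle.

Define
$$(Kg)(t)=\int_0^\infty e^{-s}g(t-s)\,ds .$$
Through $y(t)=x(t-\tau)+\gamma J(t)$ and $x=Kf(y)$, responses correspond bijectively to the fixed points of
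$$(\mathcal Py)(t)=\gamma J(t)+(Kf(y))(t-\tau).\tag{2}$$
The map $\mathcal P$ preserves order, and $|\mathcal Py|\le B:=\gamma u_++F$. Its iterates starting from $-B$ increase to a fixed point, so a response always exists.

## 3. Effect of the detuning between delay and clock cycle

For coprime positive integers $a,b$, define the *detuning* $\delta$ by
$$a(\tau+\delta)=b\tau'.\tag{3}$$
The delay lies in the *tongue* $(a,b)$, of *order* $a$, if
$$\alpha\,\delta\,e^{1-\delta}>1.\tag{4}$$
Equivalently, $\delta\in(\delta_-,\delta_+)$, where $0<\delta_-<1<\delta_+$ are the two solutions of $\alpha\delta e^{1-\delta}=1$. For $\alpha=2$ this interval is approximately $(0.23,\,2.68)$.

There is a number $\gamma_0=\gamma_0(f,\theta,U)$ such that the following statements hold for **every fixed $\gamma\ge\gamma_0$** as $N\to\infty$. Probabilities refer to the mask. The constants $c>0$ may depend on the fixed parameters.

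**Theorem 1 (outside the tongues).** With probability $1-O(1/N)$, the echo state property holds simultaneously for all delays $\tau>0$ that lie in no tongue of order $a\le\log N$.

For the converse, let $\mathcal E_a$ be the set of $\delta\in(\delta_-,\delta_+)$ such that
$$a(\omega\delta-\arctan\omega)\in2\pi\mathbb Z\quad\text{for some }\omega\in\{\pi/\theta,\,2\pi/\theta,\dots\}\text{ with }\omega^2\le\alpha^2-1 .$$
This set is finite. It is empty if $\theta\sqrt{\alpha^2-1}<\pi$, for example if $\theta\le1$ and $\alpha\le3.29$, or if $\theta\le0.2$ and $\alpha\le15.7$.

**Theorem 2 (inside a tongue).** Fix coprime $a,b$, a detuning $\delta\in(\delta_-,\delta_+)\setminus\mathcal E_a$ and $u_0\in U$. Let $\tau$ be given by (3). With probability at least $1-e^{-cN}$, the constant input $u_0$ has at least $2^{cN}$ responses, no two of which approach each other.

**Corollary.** Fix coprime $a,b$ and $\delta\in\mathbb R\setminus\mathcal E_a$, and let $\tau$ be given by (3). Then
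$$\lim_{N\to\infty}\mathbb P(\text{echo state property})=\begin{cases}1,&\alpha\delta e^{1-\delta}\le1,\\ 0,&\alpha\delta e^{1-\delta}>1.\end{cases}$$

Indeed, any other fraction $b'/a'$ with $a'\le\log N$ satisfies $\tau'|b'/a'-b/a|\ge\tau'/(a\log N)\to\infty$. Hence no other tongue of order at most $\log N$ contains $\tau$.

In particular, the classical choice $\tau=\tau'$ of [3] and the choice $\tau=\tau'+\theta$ of [17] are safe at every gain, once $\gamma\ge\gamma_0$. The tip of each tongue lies at $\delta=1$, the response time of the node.

Theorem 2 concerns a special input. In part of each tongue, no input sequence restores consistency.

**Theorem 3 (failure for every input).** Let $U\subset(0,\infty)$. There is a nonempty open interval $I\subset(\delta_-,\delta_+)$, depending only on $f$ and $u_+/u_-$, such that the following holds with probability tending to one. For all coprime $a,b$ with $a\le c\log N$ and all $\delta\in I$, every input has at least $2^{\sqrt N}$ responses, no two of which approach each other.

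Thus the order $\log N$ in Theorem 1 is optimal up to a constant factor.

## 4. Representation by a random walk

This section proves Theorem 1. We bound the difference of two responses by the weight of a random walk on the mask.

### 4.1 Propagation of differences

Every fixed point of (2) satisfies $|y-\gamma J|\le F$. The slope of $f$ between two fixed points at time $t$ is therefore at most
$$q(t):=f'\big((\gamma u_-|w(t)|-F)_+\big).$$
This function does not depend on the input. Integrating over one mask entry gives
$$p:=\mathbb E\,q(t)/\alpha\le 2F/(\gamma u_-),$$
so $p$ is small when $\gamma$ is large.

Let $S_1,S_2,\dots$ be independent exponential variables of mean one. We use $\mathrm P,\mathrm E$ for these variables and $\mathbb P,\mathbb E$ for the mask. Put
$$T_j=t-j\tau-\sum_{i\le j}S_i,\qquad Z_n(t,\tau)=\mathrm E\prod_{j=1}^nq(T_j).$$
Two fixed points $y,\tilde y$ satisfy $|y-\tilde y|(t)\le\mathrm E[q(T_1)\,|y-\tilde y|(T_1)]$. Iterating, we see that the echo state property holds if $\sup_tZ_n(t,\tau)<1$ for some $n$.

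Let $D$ be the number of different mask entries met at the times $T_1,\dots,T_n$. Since $q\le\alpha$ and the entries are independent,
$$\mathbb E Z_n(t,\tau)\le\alpha^n\,\mathrm E\,p^{D}.\tag{5}$$

The function $Z_n$ is $\tau'$-periodic in both variables. The form of the exponential density gives, for $r\ge0$,
$$Z_n(t+r,\tau)\ge e^{-r}Z_n(t,\tau),\qquad Z_n(t,\tau+r)\le e^{nr}Z_n(t,\tau).$$
The first inequality yields $\sup_tZ_n\le e\int_0^{\tau'}Z_n\,dt$ when $\tau'\ge1$. For a closed set $\mathcal G\subset[0,\tau']$, cover $[0,\tau']$ by closed intervals of length $1/n$. Apply the second inequality from the least point of $\mathcal G$ in each interval that meets $\mathcal G$. This gives
$$\mathbb E\sup_{t,\ \tau\in\mathcal G}Z_n\le e^2\tau'(n\tau'+1)\sup_{t,\ \tau\in\mathcal G}\mathbb EZ_n .\tag{6}$$

Finally, fix $\Lambda$ with $2\alpha e^{-\Lambda/2}\le e^{-4}$, and let $\Omega_n$ be the event $\sum_{i\le n}S_i\le\Lambda n$. Since $\mathrm Ee^{S_1/2}=2$,
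$$\alpha^n\,\mathrm P(\Omega_n^c)\le e^{-4n}.\tag{7}$$

### 4.2 Delays far from resonances

Take $n=\lfloor\log N\rfloor$. Let $\mathcal G_1$ consist of the $\tau\in[0,\tau']$ with
$$\operatorname{dist}(a\tau,\tau'\mathbb Z)\ge\Lambda n+\theta\qquad\text{for }1\le a\le n .$$
For these delays, on $\Omega_n$, any two of the $T_j$ are at least $\theta$ apart modulo $\tau'$. Hence $D=n$.

If $\gamma$ is so large that $\alpha p\le e^{-4}$, then (5) and (7) give $\mathbb EZ_n=O(N^{-4})$. By (6) and Markov's inequality, the echo state property holds on all of $\mathcal G_1$ with probability $1-O(1/N)$.

### 4.3 Delays near a resonance but outside its tongue

Here the walk can revisit mask entries. The next lemma shows that it still meets enough different ones, even on the boundary of the tongue. It is proved in Appendix A.

**Lemma 1.** Let $X_j=\sum_{i\le j}(S_i-\delta)$, and let $V$ be the number of cells $[k\theta,(k+1)\theta)$ visited by $X_1,\dots,X_n$. There are $r,c,C>0$, depending only on $\alpha$ and $\theta$, such that
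$$\alpha^n\,\mathrm E\,r^{V}\le Ce^{-cn^{1/3}}\qquad\text{for all }n\text{ and all real }\delta\notin(\delta_-,\delta_+).$$

Let $\mathcal G_2$ be the closed set of $\tau\in[0,\tau']$ that satisfy (3) for some $a\le\log N$, some integer $b$ and some
$$\delta\notin(\delta_-,\delta_+),\qquad|\delta|\le\Lambda\log N+\theta .$$
Modulo $\tau'$, every delay in Theorem 1 belongs to $\mathcal G_1\cup\mathcal G_2$.

For $\tau\in\mathcal G_2$, take $n=\lfloor\sqrt N\rfloor$. Then $T_j=t-jb\tau'/a-X_j$. If $T_i$ and $T_j$ meet the same mask entry, then $X_i-X_j$ is at distance less than $\theta$ from a multiple of $\tau'/a$. On $\Omega_n$ this multiple is zero for large $N$, because
$$|X_i-X_j|=O(\sqrt N\log N),\qquad \tau'/a\ge\theta N/\log N .$$
So each mask entry accounts for at most two cells, and $D\ge V/2$.

If $\gamma$ is so large that $p\le r^2$, then (5), (7) and Lemma 1 give
$$\mathbb EZ_n\le Ce^{-cn^{1/3}}+e^{-4n}.$$
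Another application of (6) proves Theorem 1. ∎

## 5. Explanation for the loss of the echo state property

Inside a tongue, certain finite patterns of the mask store one bit forever, whatever happens elsewhere in the loop. The argument has five parts.

- (i) We define such a *trap* and show that $m$ disjoint traps give $2^m$ responses.
- (ii) We count the traps in a random mask.
- (iii) We construct a trap from condition (4), which proves Theorem 2.
- (iv) We construct a trap that works for all positive inputs, which proves Theorem 3.
- (v) We give an interpretation and a small example.

### (i) Traps

Assume (3). Given a base point $t_0\in\theta\mathbb Z$, the *lift* of a function $g$ is the family
$$g_j(t)=g(t_0+jb\tau'/a+t),\qquad j\in\mathbb Z .$$
For any family $y=(y_j)$ of Borel functions, put
$$(\mathcal Ky)_j(t)=(Ky_{j-1})(t+\delta),\qquad \mathcal Ry=y-\mathcal Kf(y).$$
In these formulas a single function stands for the family that is constant in $j$. By (3), the lift of $\mathcal Pg$ is $\gamma J_j+(\mathcal Kf(y))_j$, where $y$ is the lift of $g$.

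A *trap* of radius $L$ at $t_0$, for a given input, is a pair of families $\underline y,\overline y$ such that

- **(T1)** $(\mathcal R\underline y)_j\le\gamma J_j\le(\mathcal R\overline y)_j$ on $\mathbb R$ for all $j$;
- **(T2)** $\underline y_j(t)\le-B$ and $\overline y_j(t)\ge B$ for $|t|\ge L$;
- **(T3)** $\inf_j\,[\underline y_j(0)-\overline y_j(0)]>0$.

Thus a subsolution rises above a supersolution. The *window* of the trap is $t_0+(\tau'/a)\mathbb Z+[-L,L]$.

**Lemma 2.** If an input admits $m$ traps with disjoint windows, it has $2^m$ responses, no two of which approach each other.

*Proof.* Select a subset of the traps. Let $\mathcal Y$ be the set of Borel functions with $|y|\le B$ whose lift lies above $\underline y$ for each selected trap and below $\overline y$ for each other trap. By (T1), $\mathcal P$ maps $\mathcal Y$ into itself.

Let $y^0$ be the supremum of $-B$ and of all the translated lower bounds. Condition (T1) implies $\underline y\le B$ and $\overline y\ge-B$. By (T2) and disjointness, $y^0$ satisfies the upper bounds too, so it is the least element of $\mathcal Y$. The iterates $\mathcal P^ky^0$ therefore increase to a fixed point in $\mathcal Y$.

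By (T3), fixed points belonging to different subsets differ by a fixed amount at arbitrarily large times. The same is true of the corresponding responses. ∎

### (ii) Counting traps

Suppose that a trap of radius $L$ exists whenever each mask entry meeting its window lies in a prescribed interval of probability at least $\rho>0$.

Put $\ell=\lceil2L/\theta\rceil+2$ and use the base points $i\ell\theta$ with $0\le i<\lfloor N/(a\ell)\rfloor$. Their windows involve disjoint sets of at most $a\ell$ entries each. Hence the number of disjoint traps stochastically dominates
$$\mathrm{Bin}\big(\lfloor N/(a\ell)\rfloor,\ \rho^{a\ell}\big).\tag{8}$$

### (iii) A trap from the tongue condition

Choose $H>1+4F$ with $f'(H-1-4F)\le1/2$. Treating $|z|\le4F$ and $|z|>4F$ separately, we obtain
$$|f(y+z)-f(y)|\le|z|/2\qquad\text{for }y\ge H-1,\ z\in\mathbb R.\tag{9}$$
We require $\gamma_0u_-\ge H+F+2$.

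Let $Y(t)$ equal $0$ for $|t|\le R$ and $H$ for $|t|\ge2R$, and be linear in between. We first find mask values for which a solution stays close to $Y$. The lifted input $J_j$ is constant on the half-open cells of the grid
$$\theta\mathbb Z-jbN\theta/a .$$
These grids depend on $N$ only through $N\bmod a$, so there are finitely many cases and the constants below do not depend on $N$. Appendix B proves the following.

**Lemma 3.** Fix $a,b$ and $\delta\in(\delta_-,\delta_+)\setminus\mathcal E_a$. For large $R$ there is a family $y$, periodic in $j$ with period $a$, such that $h_j:=(\mathcal Ry)_j$ is constant on each cell of the $j$th grid. Moreover, $\sup_{j,t}|y_j(t)-Y(t)|\to0$ as $R\to\infty$.

*Amplification.* Consider the positive linear operator $\mathcal Av=\mathcal K(f'(y)v)$, and let $\chi$ be the indicator of $[-1,1]$. By Stirling's formula, uniformly for $|t|\le1$,
$$\mathcal K^n\chi(t)=\mathrm P\Big(\Big|t+n\delta-\sum_{i\le n}S_i\Big|\le1\Big)\ge c\,n^{-1/2}(\delta e^{1-\delta})^n .$$
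By (4), we can fix $n$ with $\alpha^n\mathcal K^n\chi\ge3\chi$.

The paths $t+k\delta-\sum_{i\le k}S_i$ that contribute here stay in $[-1-n\delta,\,1+n\delta]$. On this interval $f'(y_j)\to\alpha$ uniformly as $R\to\infty$. We can therefore fix $R$ such that
$$\mathcal A^n\chi\ge2\chi,\qquad|y_j-Y|\le1 .$$

Put $C_1=2\alpha R+(1+\delta)/2$ and $R'=4(C_1+2)$. Let $k$ be a multiple of $n$ with $k\delta>R'$, and set $g=\sum_{i=0}^{k-1}\mathcal A^i\chi$. This family is bounded, tends to zero as $|t|\to\infty$, and satisfies $g\ge\chi$. Furthermore,
$$\mathcal Ag-g=\mathcal A^k\chi-\chi\ge\tfrac12\mathcal A^k\chi\ge\tfrac12\big(\inf f'(y)\big)^k\,\mathcal K^k\chi .$$
The last function is nonnegative, continuous, and positive on $[-R',R']$. Choose $M>0$ with $M(\mathcal Ag-g)\ge C_1+2$ on that interval.

*The trap.* Define
$$v=|t|-Mg,\qquad\overline y=y+\varepsilon v,\qquad\underline y=y-\varepsilon v .$$
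Since $v_j(0)\le-M$, condition (T3) holds.

Let $q^\pm$ be the secant slope of $f$ between $y$ and $y\pm\varepsilon v$. Then
$$\pm\frac{\mathcal R(y\pm\varepsilon v)-h}{\varepsilon}=\big[\,|t|-\mathcal K(q^\pm|t|)\,\big]+M(\mathcal Ag-g)+M\mathcal K\big((q^\pm-f'(y))g\big).$$
By (9), $q^\pm|t|\le|t|/2+2\alpha R$. Hence the first term is at least $|t|/2-C_1$. The last term tends to zero uniformly as $\varepsilon\to0$, because $q^\pm\to f'(y)$ boundedly and locally uniformly, and $g$ vanishes at infinity. For a sufficiently small $\varepsilon\le1$ we obtain
$$\mathcal R\underline y\le h-\varepsilon(1+|t|/4),\qquad\mathcal R\overline y\ge h+\varepsilon(1+|t|/4).\tag{10}$$

Note that $|h|\le H+F+1$. For large $L$, condition (T2) holds, and (10) gives (T1) for $|t|\ge L$ with any mask. For $|t|\le L$, it suffices that $\gamma u_0w_n$ be within $\varepsilon$ of the value of $h$ on the corresponding cell.

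Since $a$ and $b$ are coprime, for large $N$ these conditions concern distinct mask entries as $j$ runs through the residues modulo $a$. Each has probability $\rho=\varepsilon/(\gamma|u_0|)$. Theorem 2 follows from (8), the Chernoff bound and Lemma 2. ∎

### (iv) A trap for all positive inputs

Choose $x_1\in(0,x^*)$ with $\lambda:=f'(x_1)<1$. Put $\mu=8u_+/u_-$, and fix $\eta\in(0,1/8]$ so small that
$$\Delta:=\frac{(\mu+7)\eta}{1-\lambda}<x^*-x_1 .$$
Let $\xi>x^*$ solve $\xi-f(\xi)=\eta$. Appendix C supplies an approximate front.

**Lemma 4.** There are a continuous nondecreasing function $\Phi$ with $\Phi(\pm\infty)=\pm\xi$ and a nonempty bounded open interval $I\subset(0,\infty)$ such that $|\mathcal R\Phi|\le2\eta$ for all $\delta\in I$. Both depend only on $f$ and $\eta$.

Two fronts form the pulse
$$P_R(t)=\Phi(t+R)-\Phi(t-R)-\xi .$$
Consider $t\le0$ and $t\ge0$ separately and use that $f$ is odd. As $R\to\infty$, uniformly in $t$,
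$$f(P_R(t))=f(\Phi(t+R))-f(\Phi(t-R))-f(\xi)+o(1).$$
Hence $|\mathcal RP_R|\le6\eta$ for all large $R$ and all $\delta\in I$.

Put $\kappa=\eta/(1+\sup I)$ and define
$$\psi_1=\kappa(|t|-2R)_+,\qquad\psi_2=\kappa(|t|-7R)_++\min\{\Delta,\ \kappa(5R-|t|)_+\},$$
$$\underline y=P_R-\psi_1,\qquad\overline y=-P_{6R}+\psi_2 .$$
Both $\psi_i$ are $\kappa$-Lipschitz, so $\mathcal K\psi_i\le\psi_i+\eta$. For large $R$, each correction moves values only within $(-\infty,-x_1]$ or within $[x_1,\infty)$, where $f'\le\lambda$. Consequently,
$$\mathcal R\underline y\le7\eta-(1-\lambda)\psi_1,\qquad\mathcal R\overline y\ge-7\eta+(1-\lambda)\psi_2.\tag{11}$$
Also $\underline y(0)\ge x^*$ and $\overline y(0)\le-x_1$, which gives (T3).

Fix such an $R>\theta$ with $\kappa R\ge\Delta$ and $(1-\lambda)\kappa R\ge\gamma u_++7\eta$. Choose $L\ge8R$ so that (T2) holds. By (11), condition (T1) follows from
$$\gamma J_j\ge7\eta\ \ (|t|\le3R),\qquad\gamma J_j\le\mu\eta\ \ (|t|\le4R),\qquad\gamma J_j\le-7\eta\ \ (4R\le|t|\le8R).$$
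These inequalities hold for every input if, in each lifted copy,

- $\gamma u_-w_n\in[7\eta,8\eta]$ on the nodes meeting $[-3R,3R]$;
- $\gamma u_-w_n\in[-8\eta,-7\eta]$ on the other nodes meeting $[-8R,8R]$.

Thus (8) applies with $\rho=\eta/(2\gamma u_-)$ and with $L$ independent of $a,b,\delta$. The mask conditions do not depend on $b$ or $\delta$.

If $c$ is small and $a\le c\log N$, the mean in (8) exceeds $N^{2/3}$ for large $N$. The Chernoff bound and a union bound over $a$ give at least $\sqrt N$ disjoint traps for every such $a$, with probability tending to one. Lemma 2 provides the responses. Finally, Theorem 1 applied to $\tau=\tau'-\delta$ forces $I\subset(\delta_-,\delta_+)$. This proves Theorem 3. ∎

### (v) Interpretation and an example

A strong input saturates most virtual nodes, but it cannot saturate a node whose mask entry is nearly zero. A long mask contains runs of such nodes. Away from resonance, a perturbation leaves a run after one round trip and is damped elsewhere. Near resonance, it keeps returning if its mean processing time per round trip is $\delta$. This constraint costs a factor $\delta e^{1-\delta}$ per round trip, while the unsaturated nodes supply the factor $\alpha$. A resonance of order $a$ needs $a$ equally spaced runs, and these occur only for $a=O(\log N)$.

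A trap can be short. Take $f=10\tanh$, $\theta=1.6$, $\tau=\tau'-0.6$ and any $N\ge3$. Suppose that, for all input values, one node has $\gamma J\in[3.2,5.3]$ and its two neighbours have $\gamma J\le-11.5$. We have $f(1.5)>9$ and
$$-10+19\min\{1-e^{-0.6},\ e^{-0.6}(1-e^{-1.6})\}>-1.7,\qquad-9+19e^{-2.2}<-6.8 .$$
The first inequality shows that $\mathcal P$ preserves the condition "$y\ge1.5$ on the middle node in every cycle". The second shows that it preserves "$y\le-1.5$ on all three nodes in every cycle". Monotone iteration gives two different responses to every input.

## 6. Discussion

The memory gaps found in [4] are one consequence of resonance. We have established a second one, which is nonlinear: for strongly driven sigmoidal reservoirs with gain above one, the clock cycle decides whether the state is a function of the input history. The boundary of the unsafe region is $\alpha\delta e^{1-\delta}=1$. It is the same for all resonances, node lengths and sufficiently large input strengths. Exact resonance is safe, while a clock cycle slightly above resonance can be unsafe.

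The results have three limitations. They concern $\alpha>1$, whereas the simulations in [4] use a weakly driven reservoir with gain below one. They let $N\to\infty$ at fixed $\gamma$, and the patterns in our general constructions are rare, so the proofs give no realistic estimate of the required $N$. Finally, Theorem 2 does not decide the finitely many detunings in $\mathcal E_a$. At these values a neutral mode oscillates at a multiple of the Nyquist frequency $\pi/\theta$ of the mask, and our proof of Lemma 3 does not apply.

## Appendix

### A. Range of the random walk (Lemma 1)

Let $d=\delta_+$ if $\delta\ge\delta_+$, and $d=\delta_-$ if $\delta\le\delta_-$. Put $s=1/d-1$. Let $\tilde{\mathrm P},\tilde{\mathrm E}$ refer to independent exponential variables $S_i$ of mean $d$. Since $\alpha d=e^{d-1}=e^{-sd}$, a change of measure gives
$$\alpha^n\mathrm E\,r^V=\tilde{\mathrm E}[Wr^V],\qquad W=\exp\Big(s\sum_{i\le n}(S_i-d)\Big).\tag{12}$$
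We claim that there are $k>1$, $m\ge1$ and $C$, independent of $n$ and $\delta$, with
$$\tilde{\mathrm E}[W^km^{-V}]\le C.\tag{13}$$

*Case $\delta\ge\delta_+$.* Let $\nu$ count the steps that enter a cell below all earlier ones, including the cell of $X_0=0$. Then $\nu\le V\le n$. Each such step lowers the left endpoint of the lowest cell by at most $\delta+\theta$. Hence
$$\sum_{i\le n}(S_i-d)=X_n+n(\delta-d)\ge-(d+\theta)\nu .$$
Since $-1<s<0$, we get $W\le e^{(d+\theta)V}$, which implies (13).

*Case $\delta\le\delta_-$.* Let $M_j$ be the right endpoint of the highest cell visited by $X_0,\dots,X_j$, so $M_0=\theta$. Call step $j$ a record if $X_j\ge M_{j-1}$, that is, if
$$S_j\ge c_j:=M_{j-1}-X_{j-1}+\delta .$$
Given the past and the occurrence of a record, the overshoot $O_j=S_j-(c_j)_+$ is exponential of mean $d$.

Since $c_j\ge\delta$ and $(-\delta)_+\le d-\delta$, a record increases $M_j$ by at most $O_j+\theta+d-\delta$. Therefore
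$$\sum_{i\le n}(S_i-d)=X_n-n(d-\delta)\le\theta+\sum_{\text{records}}(O_j+\theta).$$
As $0<s<1/d$, we can choose $k>1$ with $ks<1/d$. Put $m=\tilde{\mathrm E}e^{ks(S_1+\theta)}$. The product of $e^{ks(O_j+\theta)}/m$ over the records is a martingale of mean one. There are at most $V$ records, so (13) follows.

*Conclusion.* Let $k'$ be the conjugate exponent of $k$, and choose $r$ with $(rm^{1/k})^{k'}\le e^{-1}$ in both cases. By Hölder's inequality, (12) is at most $C(\tilde{\mathrm E}e^{-V})^{1/k'}$.

The density of a sum of $l$ steps is at most $C_0/\sqrt l$, uniformly in $\delta$. For an integer $v\ge1$, take $l=\lceil(2C_0\theta v)^2\rceil$. While at most $v$ cells have been visited, the walk lies in a new cell $l$ steps later with conditional probability at least $1/2$. If $n\ge4vl$, it follows that
$$\tilde{\mathrm P}(V\le v)\le\mathrm P\big(\mathrm{Bin}(4v,\tfrac12)\le v\big)\le e^{-v/2}.$$
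Taking $v$ of order $n^{1/3}$ gives $\tilde{\mathrm E}e^{-V}\le Ce^{-cn^{1/3}}$. ∎

### B. Realization of a slow profile by a mask (Lemma 3)

We work in $L^2(\mathbb R)^a$, with components indexed modulo $a$. Let $\Pi$ replace the $j$th component by its averages over the cells of the $j$th grid, and put $Q=\mathrm{Id}-\Pi$. We seek a small $z$ with $Q\mathcal R(Y+z)=0$.

*Step 1: constant gain.* We show that there is $c>0$ with
$$\|(\mathrm{Id}-q\mathcal K^*)v\|_2\ge c\|v\|_2\qquad\text{whenever }q\in[0,\alpha],\ \Pi v=0.\tag{14}$$
The best constant is continuous in $q$, so it suffices to treat a fixed $q$.

Under the Fourier transform in $t$ and $j$, the operator $\mathrm{Id}-q\mathcal K$ has the symbol
$$1-\frac{q\,\zeta\,e^{i\omega\delta}}{1+i\omega},\qquad\zeta^a=1 .$$
This tends to one as $|\omega|\to\infty$. If it has no zeros, (14) is immediate. Otherwise its zeros have $\omega=\pm\omega_0$, where $\omega_0=\sqrt{q^2-1}$. Since $\delta\notin\mathcal E_a$, the number $\omega_0$ is not a positive multiple of $\pi/\theta$.

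Choose a compact neighbourhood $\Omega$ of $\{\pm\omega_0\}$ with two properties: $\operatorname{sinc}(\omega\theta/2)$ does not vanish on it, and no two of its points differ by a nonzero multiple of $2\pi/\theta$. Here $\operatorname{sinc}x=\sin x/x$. Write $v=v'+v''$, with spectra in $\Omega$ and in its complement. Then
$$\|v''\|_2\le C\|(\mathrm{Id}-q\mathcal K^*)v\|_2 .$$
Cell averages are samples of the convolution with a box of width $\theta$, and there is no aliasing on $\Omega$. Parseval's identity therefore gives
$$\|\Pi v'\|_2\ge\min_\Omega|\operatorname{sinc}(\omega\theta/2)|\;\|v'\|_2 .$$
Since $\Pi v'=-\Pi v''$, estimate (14) follows.

*Step 2: slowly varying gain.* Now let $q(t)=f'(Y(t))$. We use the standard localization by a quadratic partition of unity. Choose a smooth, compactly supported $\varphi$ with $\sum_{i\in\mathbb Z}\varphi(t-i)^2=1$. Let $\varphi_i$ be the family equal to $\varphi(t^*/\sqrt R-i)$ on each cell with midpoint $t^*$.

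Multiplication by $\varphi_i$ preserves the condition $\Pi v=0$. Also $\sum_i\varphi_i^2=1$ and
$$\Big(\sum_i|\varphi_{i,j}(t)-\varphi_{i,j'}(t')|^2\Big)^{1/2}\le C\,\frac{|t-t'|+\theta}{\sqrt R}.$$
The kernel of $\mathcal K^*$ decays exponentially. The inequalities of Minkowski and Young thus give the commutator bound
$$\sum_i\|[\mathcal K^*,\varphi_i]v\|_2^2\le C\|v\|_2^2/R .$$

On the support of $\varphi_i$, the function $q$ differs from a constant $q_i\in[0,\alpha]$ by $o(1)$, uniformly in $i$. Apply (14) to
$$(\mathrm{Id}-q_i\mathcal K^*)\varphi_iv=\varphi_i(\mathrm{Id}-q\mathcal K^*)v+(q-q_i)\varphi_i\mathcal K^*v-q_i[\mathcal K^*,\varphi_i]v$$
and sum the squares. For large $R$, (14) follows for the function $q$, with constant $c/2$.

This is a lower bound for the adjoint of the operator
$$\mathcal Lz=Q\big(z-\mathcal K(qz)\big),$$
regarded as a map into the range of $Q$. Hence $\mathcal L$ has a right inverse $G$ of norm at most $2/c$.

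*Step 3: nonlinear correction.* The operators $\Pi$ and $\mathcal K$ are bounded from $L^2$ to $L^\infty$. If $z=Gg$, then $z=\Pi z+Q\mathcal K(qz)+g$. So $G$ is also bounded in the norm $\|\cdot\|_2+\|\cdot\|_\infty$, uniformly in $R$. It remains to solve
$$z=G\Big(-Q\mathcal RY+Q\mathcal K\big[f(Y+z)-f(Y)-qz\big]\Big).\tag{15}$$

The derivative of $\mathcal RY$ is $O(R^{-1/2})$ in this norm. By the Poincaré inequality on each cell, so is $Q\mathcal RY$. Since $f'$ is uniformly continuous, the bracket in (15) has an arbitrarily small Lipschitz constant on a sufficiently small ball, uniformly in $R$.

The contraction principle gives a solution with $\|z\|_\infty=O(R^{-1/2})$. Then $y=Y+z$ satisfies $y=h+\mathcal Kf(y)$ almost everywhere, with $h$ constant on cells. We use this identity to define $y$ everywhere. The resulting functions are right-continuous, so the uniform bound holds at every point. ∎

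### C. An approximate front (Lemma 4)

Let $\mathcal C$ be the set of nondecreasing functions $\Phi$ with $\Phi(0)=0$, $|\Phi|\le F+\eta$ and Lipschitz constant at most $2(F+\eta)$. It is convex, and compact under locally uniform convergence. For $\Phi\in\mathcal C$, put
$$\Gamma=K\big(f(\Phi)+\eta\operatorname{sgn}\big),$$
where $\operatorname{sgn}$ is the sign of the time variable.

The function $\Gamma$ is nondecreasing and obeys the same two bounds as $\Phi$. It satisfies $\Gamma(0)\le-\eta$ and $\Gamma(+\infty)\ge\eta$, and $\Gamma'+\Gamma\ge\eta$ for $t>0$. Therefore it has a unique zero $\delta(\Phi)>0$, which depends continuously on $\Phi$.

By the Schauder–Tychonoff theorem, the self-map $\Phi\mapsto\Gamma(\cdot+\delta(\Phi))$ of $\mathcal C$ has a fixed point. For this $\Phi$ and $\delta_*=\delta(\Phi)$, we have $|\mathcal R\Phi|\le\eta$ at the detuning $\delta_*$. The limits of $\Phi$ at $\pm\infty$ solve $x=f(x)\pm\eta$ with $\pm x\ge0$, so they equal $\pm\xi$.

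Finally, $Kf(\Phi)$ is $2F$-Lipschitz. The lemma thus holds with $I=\{\delta>0:\ 2F|\delta-\delta_*|<\eta\}$. ∎

## References

1. H. Jaeger, The "echo state" approach to analysing and training recurrent neural networks, GMD Report 148 (2001).
2. W. Maass, T. Natschläger, H. Markram, Real-time computing without stable states, Neural Comput. 14 (2002) 2531–2560.
3. L. Appeltant et al., Information processing using a single dynamical node as complex system, Nat. Commun. 2 (2011) 468.
4. F. Stelzer, A. Röhm, K. Lüdge, S. Yanchuk, Performance boost of time-delay reservoir computing by non-resonant clock cycle, arXiv:1905.02534.
5. F. Köster, S. Yanchuk, K. Lüdge, Insight into delay based reservoir computing via eigenvalue analysis, J. Phys. Photonics 3 (2021) 024011.
6. F. Köster, S. Yanchuk, K. Lüdge, Master memory function for delay-based reservoir computers with single-variable dynamics, arXiv:2108.12643.
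7. T. Hülser, F. Köster, L. Jaurigue, K. Lüdge, The role of delay-times in delay-based photonic reservoir computing, arXiv:2112.11830.
8. A.-T. Clabaut, J. Auriol, I. Boussaada, G. Mazanti, A mathematical framework for time-delay reservoir computing analysis, arXiv:2603.18706.
9. G. Manjunath, H. Jaeger, Echo state property linked to an input, Neural Comput. 25 (2013) 671–696.
10. T. Lymburn et al., Consistency in echo-state networks, arXiv:1901.07729.
11. G. Giacomelli, A. Politi, Relationship between delayed and spatially extended dynamical systems, Phys. Rev. Lett. 76 (1996) 2686.
12. S. Yanchuk, G. Giacomelli, Spatio-temporal phenomena in complex systems with time delays, J. Phys. A 50 (2017) 103001.
13. F. Marino, G. Giacomelli, S. Barland, Front pinning and localized states analogues in long-delayed bistable systems, Phys. Rev. Lett. 112 (2014) 103901.
14. D. R. Nelson, N. M. Shnerb, Non-Hermitian localization and population biology, Phys. Rev. E 58 (1998) 1383.
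15. M. D. Donsker, S. R. S. Varadhan, On the number of distinct sites visited by a random walk, Comm. Pure Appl. Math. 32 (1979) 721–747.
16. P. C. Fife, J. B. McLeod, The approach of solutions of nonlinear diffusion equations to travelling front solutions, Arch. Ration. Mech. Anal. 65 (1977) 335–361.
17. Y. Paquot et al., Optoelectronic reservoir computing, Sci. Rep. 2 (2012) 287.
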